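# Clustering in the Resistance Metric Matches the Spectral Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The effective resistances of a connected graph form a metric, and clustering this metric is a natural way to decide where to add edges. Yalamanchili and Bhaskara (2026) use median clustering for upper bounds on the Kirchhoff index after $k$ edge additions, and eigenvalue interlacing for lower bounds. We ask how far apart these two tools can be, and show that they agree up to constants on every graph. The optimal $2k$-median cost lies between $\sum_{i>2k}1/\lambda_i$ and $4\sum_{i>k+1}1/\lambda_i$, where the $\lambda_i$ are the Laplacian eigenvalues. A similar statement holds vertex by vertex. In the resistance embedding, every $k$-dimensional affine subspace can be replaced by $m>k$ vertices so that no vertex's squared distance grows by more than a factor $4m/(m-k)$. This factor is optimal up to an additive 8. As one application, we show that the clustering algorithm of Yalamanchili and Bhaskara, known to be an $O(k)$-approximation, has worst-case ratio $\Theta(\min\{k,d\})$ on graphs of average degree at most $d$. As another, we show that the integrality gap of the Ghosh–Boyd–Saberi relaxation, known to be $\Omega(\sqrt{n/k})$, is $\Theta((n/k)^{2/3})$ for $k\le n$.

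## 1 INTRODUCTION

The connectivity of a network can be described through distances between its vertices or through the eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$ of its Laplacian. For the *effective resistance* distance $R_G$, the two descriptions meet in the Kirchhoff index,

$$\mathcal K_G=\sum_{u<v}R_G(u,v)=n\sum_{i\ge2}\frac1{\lambda_i}.$$

This identity determines, within a factor of two, the cost of serving all vertices from a single center.

[Yalamanchili and Bhaskara, 2026a] study how to add $k$ edges so as to minimize $\mathcal K_G$, and both descriptions reappear there. Their algorithm joins a hub to the centers of a $2k$-median clustering of the resistance metric. Their integrality gap uses interlacing, by which no $k$ edges can bring the index below $n\tau_k$, where

$$\tau_k:=\sum_{i=k+2}^{n}\frac1{\lambda_i}.$$

The two tools are used separately, which suggests the following question. *Does the Laplacian spectrum determine the cost of clustering the resistance metric with many centers, as it does with one?*

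There are reasons to expect a negative answer. Geometrically, $\tau_k$ is the error of principal component analysis (PCA) on an embedding of the graph, and points that lie near a subspace need not form clusters. Electrically, a vertex can be $k$ times closer to a set of $k$ shorted centers than to any one of them. This effect is the source of the factor $O(k)$ in the analysis of the clustering algorithm. Our goal is to show that the answer is nevertheless positive, and to derive the consequences for edge augmentation.

**Related work and applications.** The closest work is the follow-up [Yalamanchili and Bhaskara, 2026b], which avoids the factor $k$ by replacing clustering with column subset selection. There, each point is approximated by the *span* of the chosen points. With $2(1+\epsilon)k$ edges, it reaches $2(1+1/\epsilon)$ times the optimal index plus $n(n-1)$. It also shows that $(1+\epsilon)k$ columns match the largest squared distance to a $k$-dimensional subspace within $O(1/\epsilon^2)$, and that this is tight for general matrices. For the sum of squared distances, the corresponding result is due to [Guruswami and Sinop, 2012]. We instead approximate each point by a *single* chosen point, for which these results give only a factor $O(k)$. The convex relaxation we study is from [Ghosh et al., 2008]. [Kolla et al., 2010] use both a convex relaxation and interlacing to study augmentation for $\lambda_2$.

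PCA is a classical relaxation of $k$-means [Drineas et al., 2004], and $k$-means on the resistance embedding is used in practice [Khoa and Chawla, 2011]. Guarantees for spectral clustering, such as [Peng et al., 2015], assume that the graph is well clustered. [Alev et al., 2018] partition any graph into pieces of small resistance diameter, controlling the weight of the cut edges rather than the number of pieces. [Avena and Gaudillière, 2013] show that the roots of a random spanning forest are well distributed with respect to hitting times. We use the same random forests.

### 1.1 Our Results and Techniques

Let $p_v=\mathcal L_G^{\dagger/2}e_v$ be the *resistance embedding*, so that $\|p_u-p_v\|^2=R_G(u,v)$. Write $R_G(v,C)=\min_{u\in C}R_G(v,u)$, and define

$$\mathrm{med}_m=\min_{C\subseteq V,\ |C|\le m}\sum_vR_G(v,C),\qquad \mathrm{mean}_m=\min_{x_1,\dots,x_m\in\mathbb R^n}\sum_v\min_i\|p_v-x_i\|^2 .$$

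Our first result answers the question.

**Theorem 1.** *For every connected weighted graph and all integers $0\le k<m\le n$,*

$$\tau_{m-1}\le\mathrm{mean}_m\le\frac{m}{m-k}\,\tau_k,\qquad \tau_{m-1}\le\mathrm{med}_m\le\frac{2m}{m-k}\,\tau_k .$$

*For every $k<m$, both factors are optimal up to a universal constant.*

For instance, $O(k/\epsilon)$ means come within a factor $1+\epsilon$ of rank-$k$ PCA, with no assumption on the graph. The triangle inequality for $R_G$ does not explain this. The squared distances of the cube $\{0,1\}^k$ also form a metric, yet the cube has rank-$k$ PCA error zero and needs $2^k$ centers to reach cost zero. Our proof computes exactly the expected cost of assigning every vertex to its root in a random forest.

Next, we show that all vertices can be served well at once. A *$k$-flat* is an affine subspace of dimension at most $k$.

**Theorem 2.** *Given a connected weighted graph, a $k$-flat $A$ and an integer $m>k$, one can efficiently find a set $C$ of at most $m$ vertices such that*

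$$R_G(v,C)\le\frac{4m}{m-k}\,\mathrm{dist}(p_v,A)^2\qquad\text{for all }v\in V.$$

*Even on unweighted paths, the factor cannot be smaller than $4\lfloor (k+1)/(m-k)\rfloor$.*

The two bounds coincide for $m=k+1$, and they always differ by less than 8. With $(1+\epsilon)k$ centers the factor is $4+4/\epsilon$. Thus the $\Omega(1/\epsilon^2)$ barrier of [Yalamanchili and Bhaskara, 2026b] disappears for resistance embeddings, even when spans are replaced by single centers. Since the bound is pointwise, it applies to vertex weights and to every $\ell_q$ objective. The key step is Foster's theorem, applied to a Schur complement.

We then return to edge augmentation in unweighted graphs.

**Theorem 3.** *Let $d\ge2$. On graphs with average degree at most $d$ and at least $2k$ vertices, the $2k$-edge clustering algorithm of [Yalamanchili and Bhaskara, 2026a] has worst-case approximation ratio $\Theta(\min\{k,d\})$.*

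So the algorithm, unchanged, achieves a constant factor on sparse graphs. We also show that clustering achieves $O(1/\epsilon)$ factors, up to the same additive terms as in the follow-up work, with only $(1+\epsilon)k$ edges (Corollary 12).

Finally, let $\mathcal K_{\rm disc}(G,b)$ be the least index obtainable by adding at most $b$ missing edges. Let $\mathcal K_{\rm conv}(G,k)$ be the value of the relaxation

$$\min\ n\cdot\mathrm{Tr}\Big(\mathcal L_G+\sum_{\{u,v\}\notin E}w_{uv}(e_u-e_v)(e_u-e_v)^\top\Big)^{\dagger}\quad\text{subject to}\quad\sum w_{uv}\le k,\ \ 0\le w_{uv}\le1. \tag{1}$$

For an integral budget $b=ck$, [Yalamanchili and Bhaskara, 2026a] give a gap of $\Omega((n/(c^2k))^{1/2})$ on the cycle. We determine the gap for all values of the parameters.

**Theorem 4.** *Let $n\ge2$ and $1\le k\le b$ be integers, and let $c=b/k$. Over connected unweighted graphs on $n$ vertices,*

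$$\max_G\frac{\mathcal K_{\rm disc}(G,b)}{\mathcal K_{\rm conv}(G,k)}=\Theta\left(1+\Big(\frac{n}{c^2k}\Big)^{2/3}\right).$$

The upper bound again comes from clustering. If the clustering radius is small, greedy edge addition stays close to the relaxation. If it is large, the relaxation itself is expensive.

## 2 PRELIMINARIES

Throughout, $G=(V,E)$ is connected and undirected, and $n=|V|\ge2$. Edges may have arbitrary positive conductances, except in Sections 5 and 6, where $G$ is simple and unweighted. Effective resistance is a metric, does not increase when edges are added, and equals the least energy of a unit flow [Doyle and Snell, 1984, Klein and Randić, 1993]. The triangle inequality gives, for every vertex $s$,

$$\mathcal K_G\le n\sum_vR_G(s,v). \tag{2}$$

**Flats and Added Edges.** We have $\sum_vp_v=0$ and $\sum_vp_vp_v^\top=\mathcal L_G^\dagger$. The standard characterization of PCA therefore gives

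$$\tau_k=\min_{A\text{ a }k\text{-flat}}\ \sum_v\mathrm{dist}(p_v,A)^2 . \tag{3}$$

We use the following geometric form of the interlacing bound. Its proof is in Appendix A.1.

**Lemma 5.** *Let $G'$ be obtained from $G$ by adding a set $F$ of at most $k$ edges, possibly parallel and of any conductances. Let $Q$ be the orthogonal projection with kernel $\mathrm{span}\{p_u-p_v:\{u,v\}\in F\}$. Then $R_{G'}(u,v)\ge\|Q(p_u-p_v)\|^2$ for all $u,v$, and $\mathcal K_{G'}\ge n\tau_k$.*

**Schur Complements.** Any set of vertices can be viewed as a network of its own.

**Lemma 6** (see [Dörfler and Bullo, 2013]). *Let $T\subseteq V$ with $|T|\ge2$. The Schur complement of $\mathcal L_G$ onto $T$ is the Laplacian of a connected weighted graph $H$ on $T$, and $R_H=R_G$ on $T$. If $h\in\mathbb R^V$ is harmonic outside $T$, then $(\mathcal L_Gh)|_T=\mathcal L_H(h|_T)$.*

**Rooted Forests.** A *rooted forest* $\phi$ is a spanning forest with one chosen root in each tree. Let $|\phi|$ be its number of trees, $w(\phi)$ the product of its edge conductances, and $r_\phi(v)$ the root of the tree containing $v$.

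**Theorem 7** (Matrix-forest theorem [Chebotarev and Shamis, 1997]). *For $q>0$ and $u,v\in V$,*

$$\sum_\phi w(\phi)q^{|\phi|}=\det(qI+\mathcal L_G),\qquad\sum_{\phi:\,r_\phi(v)=u}w(\phi)q^{|\phi|}=q\det(qI+\mathcal L_G)\,\big[(qI+\mathcal L_G)^{-1}\big]_{uv}.$$

## 3 CLUSTERING USING RANDOM FORESTS

In this section we prove Theorem 1.

**Proof Outline.** We draw a rooted forest with exactly $m$ trees, with probability proportional to $w(\phi)$. Its trees are the clusters and its roots are the centers. The expected cost turns out to depend only on the spectrum.

Let $\sigma_j$ be the $j$th elementary symmetric polynomial in $1/\lambda_2,\dots,1/\lambda_n$, with $\sigma_0=1$ and $\sigma_n=0$.

**Lemma 8** (Cost of a Random Forest). *For $1\le m\le n$, the random forest with $m$ trees satisfies*

$$\mathbb E\sum_vR_G(v,r_\phi(v))=2m\,\frac{\sigma_m}{\sigma_{m-1}}.$$

*Proof.* Write $\mathcal L=\mathcal L_G$ and $M=(qI+\mathcal L)^{-1}$. The rows of $M$ sum to $1/q$, and $R_G(u,v)=\mathcal L^\dagger_{uu}+\mathcal L^\dagger_{vv}-2\mathcal L^\dagger_{uv}$. Hence

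$$\sum_{u,v}M_{uv}R_G(u,v)=\frac2q\mathrm{Tr}(\mathcal L^\dagger)-2\,\mathrm{Tr}(M\mathcal L^\dagger)=\frac2q\sum_{i\ge2}\frac1{q+\lambda_i}.$$

Let $P(q)=\prod_{i\ge2}(q+\lambda_i)=P(0)\sum_j\sigma_jq^j$, so that $\det(qI+\mathcal L)=qP(q)$. Theorem 7 gives

$$\sum_\phi w(\phi)q^{|\phi|}=qP(q),\qquad\sum_\phi w(\phi)q^{|\phi|}\sum_vR_G(v,r_\phi(v))=2qP'(q).$$

The coefficients of $q^m$ are $P(0)\sigma_{m-1}$ and $2mP(0)\sigma_m$. The expectation is their ratio. □

The quantity $m\sigma_m/\sigma_{m-1}$ is also the expected error of projecting onto the span of $m-1$ columns chosen by volume sampling [Deshpande et al., 2006]. Lemma 8 says that in a network, twice this amount pays for sending every vertex to a single center.

*Proof of Theorem 1.* Any $m$ points lie in an $(m-1)$-flat, so (3) gives $\tau_{m-1}\le\mathrm{mean}_m\le\mathrm{med}_m$.

For the upper bounds we use the inequality

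$$(m-k)\,\sigma_m\le\tau_k\,\sigma_{m-1},$$

which is due to [Guruswami and Sinop, 2012]. It holds because each monomial of $\sigma_m$ has at least $m-k$ factors $1/\lambda_i$ with $i\ge k+2$, and so appears at least $m-k$ times on the right. Lemma 8 now gives the bound on $\mathrm{med}_m$.

Conditioned on the unrooted forest, the root of each tree is uniform in its vertex set $X$. If $\bar p_X$ is the centroid of $X$, then

$$\frac1{|X|}\sum_{r\in X}\sum_{v\in X}\|p_v-p_r\|^2=2\sum_{v\in X}\|p_v-\bar p_X\|^2. \tag{4}$$

Moving each center to its centroid therefore halves the expected cost, which gives the bound on $\mathrm{mean}_m$. The matching examples are in Appendix A.2. □

## 4 POINTWISE APPROXIMATION

We now prove Theorem 2.

**Algorithm Outline.** We use the filtering step from LP rounding for $k$-median [Charikar et al., 2002], with the squared distance to the flat in place of the LP cost. Vertices are scanned from nearest to farthest, and a vertex becomes a center if it is not yet served well enough. The work lies in bounding the number of centers.

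**Algorithm 1** From a Flat to Centers

```
Input: Graph G, a k-flat A, integer m > k
z_v ← dist(p_v, A)^2 for all v;  C ← ∅
for each vertex v in nondecreasing order of z_v do
    if C = ∅ or R_G(v, C) > 4m z_v / (m − k) then add v to C
end for
Output: C
```

The next lemma is the reason that few centers are opened. Its first assertion is Foster's theorem [Foster, 1949]. We use the proof by projections, as in [Spielman and Srivastava, 2008].

**Lemma 9** (Some Pair Survives). *Let $T$ be a set of $m+1\ge2$ vertices, and let $g_e$ be the edge conductances of the graph $H$ in Lemma 6. Then $\sum_eg_eR_G(e)=m$. Moreover, for every orthogonal projection $Q$ whose kernel has dimension at most $k$, there are distinct $t,t'\in T$ with*

$$\|Q(p_t-p_{t'})\|^2\ge\Big(1-\frac km\Big)R_G(t,t').$$

*Proof.* Let $X$ be the matrix with columns $p_t$, $t\in T$. For $a\in\mathbb R^T$ orthogonal to $\mathbf 1$, Lemma 6 gives

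$$\|Xa\|^2=-\frac12\sum_{t,t'}a_ta_{t'}R_G(t,t')=a^\top\mathcal L_H^\dagger a.$$

Thus $Y=X\mathcal L_H^{1/2}$ satisfies $Y^\top Y=\mathcal L_H^{1/2}\mathcal L_H^\dagger\mathcal L_H^{1/2}$, an orthogonal projection of rank $m$. Writing $x_e=p_t-p_{t'}$ for $e=\{t,t'\}$, it follows that

$$\Pi:=YY^\top=\sum_eg_e\,x_ex_e^\top$$

is also an orthogonal projection of rank $m$. Taking traces,

$$\sum_eg_e\|x_e\|^2=m,\qquad\sum_eg_e\|Qx_e\|^2=m-\mathrm{Tr}((I-Q)\Pi)\ge m-k.$$

The $g_e$ are positive, so some edge of $H$ has $\|Qx_e\|^2\ge(1-k/m)\|x_e\|^2$. □

*Proof of Theorem 2.* The output of Algorithm 1 satisfies the distance bound by construction. Suppose it contains a set $T$ of $m+1$ vertices. Let $Q$ be the orthogonal projection whose kernel is the direction space of $A$. The pair given by Lemma 9 satisfies

$$\frac{m-k}{m}R_G(t,t')\le\|Q(p_t-p_{t'})\|^2\le(\sqrt{z_t}+\sqrt{z_{t'}})^2\le4\max\{z_t,z_{t'}\}.$$

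Then the later of $t,t'$ would not have been added, a contradiction. The lower bound is proved in Appendix A.3. □

Lemma 7 of [Yalamanchili and Bhaskara, 2026a] takes the $2k$ endpoints of the added edges as centers, and loses a factor $k+1$. A different choice of $2k$ centers makes the loss in distance constant.

**Corollary 10.** *If $G'$ is obtained from $G$ by adding $k\ge1$ edges, then for every vertex $s$ there is a set $C$ of at most $2k$ vertices with $R_G(v,C)\le8R_{G'}(s,v)$ for all $v$.*

*Proof.* Apply Theorem 2 with $m=2k$ and $A=p_s+\ker Q$, where $Q$ is as in Lemma 5. □

## 5 CONSEQUENCES FOR EDGE AUGMENTATION

Write $\mathcal K^*=\mathcal K_{\rm disc}(G,k)$. The algorithm of [Yalamanchili and Bhaskara, 2026a] tries several random hubs $s$. For each hub, it uses local search to find a set $T$ of at most $2k$ vertices that minimizes

$$\Psi_s(T)=\sum_{v\notin T\cup\{s\}}\min\{R_G(s,v),\,1+R_G(v,T)\}$$

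within a constant factor $\gamma$. It forms $G_s$ by adding the missing edges between $s$ and $T$, and returns the best $G_s$. Its ratio is $O(k)$ with high probability (Theorem 12 there). Together with that bound, the following result proves Theorem 3.

**Theorem 11.**

1. *If $2k\le n$ and $G$ has average degree at most $d$, then for every hub $s$,*
$$\mathcal K_{G_s}\le4\gamma\,\mathcal K^*+\gamma n^2\le4\gamma(d+2)\,\mathcal K^*.$$
2. *For all integers $k,D\ge1$, there is a graph of average degree at most $2D$ on which $\mathcal K_{G_s}\ge\frac1{30}\min\{k,D\}\,\mathcal K^*$. This holds for every $s$ and every $T$ that no single swap improves, including the exact minimizers of $\Psi_s$.*

*Proof of part 1.* An optimal $2k$-median solution shows that $\min_T\Psi_s(T)\le n-2k+\mathrm{med}_{2k}$. By Theorem 1 and Lemma 5, $\mathrm{med}_{2k}\le4\tau_k\le4\mathcal K^*/n$.

In $G_s$, each vertex of $T$ is within resistance 1 of $s$. For any other $v\ne s$, the resistance $R_{G_s}(s,v)$ is at most the term of $v$ in $\Psi_s(T)$. So (2) gives

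$$\mathcal K_{G_s}\le n\big(2k+\gamma(n-2k+4\mathcal K^*/n)\big)\le4\gamma\mathcal K^*+\gamma n^2.$$

The eigenvalues of the optimally augmented graph sum to at most $nd+2k\le n(d+1)$. By Cauchy–Schwarz, $\mathcal K^*\ge(n-1)^2/(d+1)\ge n^2/(4(d+1))$. □

Part 2 is proved in Appendix A.4. The factor $k$ can therefore occur, but only through the additive 1 in $\Psi_s$, which hides the benefit of placing many new edges across the same cut.

Clustering also works with fewer edges. Let $\Gamma_G=\max_{u,v}R_G(u,v)$ be the resistance diameter, and let $\Gamma^*$ be its minimum after $k$ edge additions. *Farthest-first traversal* [Gonzalez, 1985] repeatedly adds the vertex farthest from the current centers. If its first $m$ centers $C$ have radius $\rho=\max_vR_G(v,C)>0$, then $C$ and the next vertex form $m+1$ vertices at pairwise resistance at least $\rho$.

**Corollary 12.** *Let $\epsilon>0$ and $m=\lfloor(1+\epsilon)k\rfloor+1\le n$. Given $m$ centers, form $G'$ by joining one of them to the others. This adds at most $(1+\epsilon)k$ edges.*

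1. *For a $\gamma$-approximate $m$-median solution, $\mathcal K_{G'}\le2\gamma(1+1/\epsilon)\mathcal K^*+n(n-1)$.*
2. *For farthest-first centers, $\Gamma_{G'}\le2(1+1/\epsilon)\Gamma^*+2$.*

*Proof.* We have $m/(m-k)\le1+1/\epsilon$. If $C$ is the set of centers and $s$ is the hub, then $R_{G'}(s,v)\le1+R_G(v,C)$. Part 1 follows from (2), Theorem 1 and Lemma 5. For part 2, $\Gamma_{G'}\le2\rho+2$, while Lemmas 5 and 9 give $\Gamma^*\ge(1-k/m)\rho$. □

For comparison, [Yalamanchili and Bhaskara, 2026b] use $(2+\epsilon)k$ edges to reach diameter $O(1/\epsilon^2)\Gamma^*+2$. They also give a version without the additive term, which we do not pursue.

## 6 THE GAP OF THE CONVEX RELAXATION

In this section we prove Theorem 4. Recall that $b=ck$, and put $\nu=n/(c^2k)$.

**Algorithm Outline.** We follow the cluster-then-greedy pattern of [Yalamanchili and Bhaskara, 2026a], but use farthest-first centers and let the greedy steps choose any missing edge. The algorithm does not need to solve (1).

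**Algorithm 2** Augmentation Within the Integrality Gap

```
Input: Graph G, budget b
C ← the first min{n, ⌊b/2⌋ + 1} farthest-first centers
Join one vertex of C to all the others; call the result G_0
for t = 1, 2, ..., ⌈b/2⌉ do
    Add the missing edge (if any) that most reduces the Kirchhoff index
end for
Output: the resulting graph
```

The first lemma handles a small clustering radius. It adapts a standard argument from A-optimal design (see [Madan et al., 2019]) and is proved in Appendix A.5.

**Lemma 13.** *Let $G_0\supseteq G$ be a simple graph on $V$ with resistance diameter at most $\Gamma$. After $r\ge1$ greedy steps from $G_0$, the Kirchhoff index is at most $\big(1+k(1+\Gamma)/r\big)\,\mathcal K_{\rm conv}(G,k)$.*

The second lemma handles a large radius. In an unweighted graph, a large resistance forces many vertices to sit at intermediate potentials, and a fractional solution cannot serve all of them cheaply.

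**Lemma 14.** *Suppose that $\rho\ge2^{12}c$, and that $G$ has a set $T$ of $N\ge\max\{2,ck/2\}$ vertices at pairwise resistance at least $\rho$. Then $\mathcal K_{\rm conv}(G,k)=\Omega\big(nk(c\rho)^{3/2}\big)$.*

*Proof.* We construct many test vectors with disjoint supports and small energy.

*Disjoint cells.* Let $H$ be the Schur complement on $T$, and let $g_t$ be the weighted degree of $t$ in $H$. Lemma 9 gives $\sum_tg_t<2N/\rho$. So at least $N/2$ vertices of $T$ have $g_t\le4/\rho$; call them *good*. Let $h_t$ be harmonic outside $T$, equal to 1 at $t$, and equal to 0 on $T\setminus\{t\}$. These functions are nonnegative and sum to 1, so the cells $\{v:h_t(v)>1/2\}$ are disjoint.

*Levels.* Fix a good $t$, and let $\psi=h_t/g_t$. By Lemma 6, $\mathcal L_G\psi$ equals 1 at $t$, and it vanishes outside $T$. For $0<y<1/g_t$, summing $\mathcal L_G\psi$ over $\{\psi>y\}$ gives

$$\sum_{\{u,v\}\in E:\ \psi(u)>y\ge\psi(v)}\big(\psi(u)-\psi(v)\big)=1. \tag{5}$$

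In particular, $\psi$ changes by at most 1 along each edge. Following a path from $T\setminus\{t\}$ to $t$, we see that every interval $[y,y+1)\subseteq(0,1/g_t)$ contains a value of $\psi$.

*Test vectors.* Let $\ell=\lfloor\sqrt{c\rho}\rfloor\le\rho/64$. The interval $(1/(2g_t),1/g_t)$ has length at least $\rho/8$. It therefore contains $\lfloor\rho/(32\ell)\rfloor\ge\max\{2,\rho/(64\ell)\}$ disjoint open intervals of length $4\ell$. For each such interval $I$, with midpoint $y$, define

$$f(v)=\max\{0,\ 2\ell-|\psi(v)-y|\}.$$

At least $2\ell$ vertices have $\psi(v)\in[y-\ell,y+\ell)$, so $\|f\|^2\ge2\ell^3$. For an edge with $\psi(u)>\psi(v)$,

$$(f(u)-f(v))^2\le\big(\psi(u)-\psi(v)\big)\cdot\mathrm{length}\big(I\cap[\psi(v),\psi(u)]\big).$$

Integrating (5) over $I$ then gives $f^\top\mathcal L_Gf\le4\ell$.

Over all good $t$, we obtain vectors $f_1,\dots,f_J$ with disjoint supports, where $J\ge2$ and

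$$J\ge\frac N2\cdot\frac{\rho}{64\ell}\ge\frac{ck\rho}{256\,\ell}\ge\frac{k\ell}{256}.$$

*Eigenvalues.* Let $W$ be the Laplacian of the weights in a feasible solution of (1). The $f_i$ have disjoint supports and values in $[0,2\ell]$. So $\sum_i(f_i(u)-f_i(v))^2\le8\ell^2$ for all $u,v$, and $\sum_if_i^\top Wf_i\le8k\ell^2$.

Let $0=\mu_1<\mu_2\le\cdots$ be the eigenvalues of $\mathcal L_G+W$. The $f_i$ are orthogonal, so Ky Fan's principle gives

$$\sum_{i=1}^J\mu_i\le\sum_{i=1}^J\frac{f_i^\top(\mathcal L_G+W)f_i}{\|f_i\|^2}\le\frac{4\ell J+8k\ell^2}{2\ell^3}\le\frac{1026\,J}{\ell^2}.$$

By Cauchy–Schwarz,

$$\sum_{i=2}^J\frac1{\mu_i}\ge\frac{(J-1)^2\ell^2}{1026\,J}=\Omega(k\ell^3).$$

Multiplying by $n$ proves the lemma. □

*Proof of Theorem 4.* **Upper bound.** Let $\rho$ be the radius of the centers in Algorithm 2, let $x=\rho/c$, and let $\mathcal K$ be the index of the output. The graph $G_0$ has resistance diameter at most $2\rho+2$. Lemma 13 with $r=\lceil b/2\rceil$ gives

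$$\frac{\mathcal K}{\mathcal K_{\rm conv}(G,k)}\le1+\frac{4\rho+6}{c}\le7+4x.$$

This suffices if $x\le\max\{2^{12},\nu^{2/3}\}$. Otherwise, farthest-first traversal provides $\lfloor b/2\rfloor+2$ vertices to which Lemma 14 applies. Since $\mathcal K\le\mathcal K_{G_0}\le n^2(\rho+1)$,

$$\frac{\mathcal K}{\mathcal K_{\rm conv}(G,k)}=O\Big(\frac{n\rho}{k(c\rho)^{3/2}}\Big)=O\Big(\frac{\nu}{\sqrt x}\Big)=O(\nu^{2/3}).$$

**The gap instance.** If $\nu<12^3$, it is enough to take the complete graph, whose ratio is 1. So assume $\nu\ge12^3$, and let $\rho=\lfloor c\nu^{2/3}\rfloor$. Then $b\rho\le n\nu^{-1/3}\le n/12$.

Attach $3b$ paths with $\rho$ edges each, called *legs*, to a root $o$. At least $n/2$ vertices remain. Attach them as leaves to the tips of the legs, as evenly as possible. Each tip receives at least $M=n/(12b)$ leaves. ([Balic, 2026] uses similar brooms to defeat the greedy algorithm.)

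**Lower bound for $\mathcal K_{\rm disc}$.** Let $f_i$ rise linearly from 0 to 1 along leg $i$, equal 1 on the leaves of that leg, and vanish elsewhere. A combination $\sum_i a_if_i$ has energy $\sum_ia_i^2/\rho$ and squared norm at least $M\sum_ia_i^2$. Hence $\lambda_{3b}\le1/(M\rho)$, and Lemma 5 gives

$$\mathcal K_{\rm disc}(G,b)\ge n\tau_b\ge n(2b-1)M\rho\ge n^2\rho/12.$$

This bound also holds when parallel edges are allowed.

**Upper bound for $\mathcal K_{\rm conv}$.** Put weight $1/(6c)$ between $o$ and each tip. Put a further weight $1/(6c\rho)$ between $o$ and each leg vertex at depth at least 2. The total weight is at most $k$, and this solution is feasible.

Each leaf is now within resistance $1+6c\le7c$ of $o$. Let $\ell=\lceil\sqrt{c\rho}\,\rceil$, so that $\ell\le\rho-1$ and $\ell\le2c\nu^{1/3}$. A leg vertex at depth at least 2 lies in a segment of $\ell$ consecutive such vertices. It can spread a unit flow evenly over this segment and send it to $o$ along the new edges. The energy is at most $\ell+6c\rho/\ell\le7\ell$. Vertices at depth 1 are adjacent to $o$. By (2),

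$$\mathcal K_{\rm conv}(G,k)\le n(7cn+21\,b\rho\ell)\le49\,cn^2.$$

The ratio is at least $\rho/(588c)=\Omega(\nu^{2/3})$. □

## 7 CONCLUSION

We showed that the Laplacian spectrum determines the cost of clustering the resistance metric, up to constant factors in the cost and in the number of centers. Clustering arguments also gave the worst-case ratio of the clustering algorithm for the Kirchhoff index and the integrality gap of the convex relaxation. With $(1+\epsilon)k$ centers, the best pointwise factor is $4/\epsilon+O(1)$. For the total cost we have only determined the order $\Theta(1/\epsilon)$, and its leading constant remains open.

## References

[Alev et al., 2018] Alev, V. L., Anari, N., Lau, L. C., and Oveis Gharan, S. (2018). Graph clustering using effective resistance. In *ITCS*.

[Avena and Gaudillière, 2013] Avena, L. and Gaudillière, A. (2013). Random spanning forests, Markov matrix spectra and well distributed points. *arXiv:1310.1723*.

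[Balic, 2026] Balic, N. (2026). Unbounded cost-ratio gaps and cost-gain separation for greedy Kirchhoff-index edge augmentation. *arXiv:2612.14559*.

[Charikar et al., 2002] Charikar, M., Guha, S., Tardos, É., and Shmoys, D. B. (2002). A constant-factor approximation algorithm for the $k$-median problem. *Journal of Computer and System Sciences*, 65(1).

[Chebotarev and Shamis, 1997] Chebotarev, P. and Shamis, E. (1997). The matrix-forest theorem and measuring relations in small social groups. *Automation and Remote Control*, 58(9).

[Deshpande et al., 2006] Deshpande, A., Rademacher, L., Vempala, S., and Wang, G. (2006). Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2.

[Dörfler and Bullo, 2013] Dörfler, F. and Bullo, F. (2013). Kron reduction of graphs with applications to electrical networks. *IEEE Transactions on Circuits and Systems I*, 60(1).

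[Doyle and Snell, 1984] Doyle, P. G. and Snell, J. L. (1984). *Random Walks and Electric Networks*. Mathematical Association of America.

[Drineas et al., 2004] Drineas, P., Frieze, A., Kannan, R., Vempala, S., and Vinay, V. (2004). Clustering large graphs via the singular value decomposition. *Machine Learning*, 56.

[Foster, 1949] Foster, R. M. (1949). The average impedance of an electrical network. In *Contributions to Applied Mechanics (Reissner Anniversary Volume)*.

[Ghosh et al., 2008] Ghosh, A., Boyd, S., and Saberi, A. (2008). Minimizing effective resistance of a graph. *SIAM Review*, 50(1).

[Gonzalez, 1985] Gonzalez, T. F. (1985). Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38.

[Guruswami and Sinop, 2012] Guruswami, V. and Sinop, A. K. (2012). Optimal column-based low-rank matrix reconstruction. In *SODA*.

[Khoa and Chawla, 2011] Khoa, N. L. D. and Chawla, S. (2011). Large scale spectral clustering using approximate commute time embedding. *arXiv:1111.4541*.

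[Klein and Randić, 1993] Klein, D. J. and Randić, M. (1993). Resistance distance. *Journal of Mathematical Chemistry*, 12.

[Kolla et al., 2010] Kolla, A., Makarychev, Y., Saberi, A., and Teng, S.-H. (2010). Subgraph sparsification and nearly optimal ultrasparsifiers. In *STOC*.

[Madan et al., 2019] Madan, V., Singh, M., Tantipongpipat, U., and Xie, W. (2019). Combinatorial algorithms for optimal design. In *COLT*.

[Peng et al., 2015] Peng, R., Sun, H., and Zanetti, L. (2015). Partitioning well-clustered graphs: Spectral clustering works! In *COLT*.

[Spielman and Srivastava, 2008] Spielman, D. A. and Srivastava, N. (2008). Graph sparsification by effective resistances. In *STOC*.

[Yalamanchili and Bhaskara, 2026a] Yalamanchili, P. and Bhaskara, A. (2026). Clustering-based edge augmentation for minimizing the Kirchhoff index. In *AISTATS*, PMLR 300:3745–3753.

[Yalamanchili and Bhaskara, 2026b] Yalamanchili, P. and Bhaskara, A. (2026). Graph augmentation for minimizing effective resistances using column subset selection. *arXiv:2612.12105*.

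# Appendix

## A Missing Proofs

### A.1 Proof of Lemma 5

*Proof.* Let $B=\sum_{\{u,v\}\in F}w_{uv}(p_u-p_v)(p_u-p_v)^\top$, where $w_{uv}$ are the new conductances. Then $\mathcal L_{G'}=\mathcal L_G^{1/2}(I+B)\mathcal L_G^{1/2}$. Inverting on $\mathbf 1^\perp$ gives

$$R_{G'}(u,v)=(p_u-p_v)^\top(I+B)^{-1}(p_u-p_v).$$

The matrix $(I+B)^{-1}$ is positive definite and acts as the identity on the range of $Q$. Hence $(I+B)^{-1}\succeq Q$, which proves the first claim. Summing over pairs, and using $\sum_vp_v=0$ and (3), we get $\mathcal K_{G'}\ge n\sum_v\|Qp_v\|^2\ge n\tau_k$. □

### A.2 Proof of Optimality in Theorem 1

*Proof.* By (4), $\mathrm{med}_m\le2\,\mathrm{mean}_m$, so it suffices to treat $\mathrm{med}_m$. Let $j=m-k$.

Suppose that $k+1<2j$, so that $m/j<3$. The complete graph has $\mathrm{med}_m=2(n-m)/n$ and $\tau_k=(n-k-1)/n$. Their ratio tends to 2 as $n\to\infty$.

Otherwise, let $D=\lfloor(k+1)/(2j)\rfloor\ge1$. Take a path on $2j$ vertices and attach $k+1$ leaves, at least $D$ to each path vertex. All resistances in this tree are at least 1, so $\mathrm{med}_m\ge n-m=j+1$.

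Let $A$ be the affine hull of the embedded leaves, which is a $k$-flat. The vectors from a path vertex to its leaves are orthonormal. That vertex is therefore within squared distance $1/D$ of the centroid of its leaves. By (3), $\tau_k\le2j/D$. Hence $\mathrm{med}_m/\tau_k\ge D/2\ge m/(12j)$. □

### A.3 Proof of the Lower Bound in Theorem 2

*Proof.* Let $j=m-k$ and $a=\lfloor(k+1)/j\rfloor$. We may assume $a\ge1$. Let $G$ be the path on $m+1$ vertices, and split it into $j$ consecutive blocks of at least $a+1$ vertices each. Let $f_i$ alternate between $+1$ and $-1$ on block $i$ and vanish elsewhere. Let $U$ be the span of the $f_i$.

For $f=\sum_i\beta_if_i$, the edges inside the blocks give

$$f^\top\mathcal L_Gf\ge4a\sum_i\beta_i^2\ge4a\,f(v)^2\qquad\text{for every }v.$$

In particular, $\mathcal L_G^{1/2}$ is injective on $U$. Write $\bar f$ for the mean of $f$, and define

$$A=\{x\in\mathbf 1^\perp:\ \langle x,\mathcal L_G^{1/2}f\rangle+\bar f=0\text{ for all }f\in U\}.$$

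This flat has dimension $m-j=k$. Since $\langle p_v,\mathcal L_G^{1/2}f\rangle+\bar f=f(v)$,

$$\mathrm{dist}(p_v,A)^2=\max_{0\ne f\in U}\frac{f(v)^2}{f^\top\mathcal L_Gf}\le\frac1{4a}.$$

Any set $C$ of at most $m$ vertices misses some $v$, and then $R_G(v,C)\ge1$. □

### A.4 Proof of Theorem 11, Part 2

*Proof.* Take two *blocks*, each a copy of $K_{D,N}$ with $N$ large. Call the $N$ vertices on the large side of a block *outer*. Join one outer vertex of each block to a new vertex $o$. Attach to $o$ a further $2k$ pendant paths with four edges each. The graph has at most $Dn$ edges, so its average degree is at most $2D$.

*The algorithm's solution.* Suppose that $T$ has four vertices in one block. At least three of them are not adjacent to $o$, and two of these, $x$ and $x'$, lie on the same side. Exchanging $x$ and $x'$ is an automorphism of $G$. Removing $x$ from $T$ therefore changes no existing term of $\Psi_s(T)$, and it adds at most $1+R_G(x,x')\le3$.

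Some pendant path, not counting $o$, contains no vertex of $T\cup\{s\}$. Adding its tip to $T$ saves at least 4. So a single swap improves $T$, a contradiction.

Thus each block contains at most three vertices of $T$. One block does not contain $s$, and at most four edges of $G_s$ leave it. A unit flow across four edges has energy at least $1/4$. Summing over pairs of outer vertices in different blocks gives $\mathcal K_{G_s}\ge N^2/4$.

*A better solution.* Let $\kappa=\min\{k,D\}$, and add a matching of $k$ edges between outer vertices of the two blocks. To route a unit flow between outer vertices in different blocks, spread it evenly over the $D$ neighbors of the source and then over the $k$ matching edges. Collect it symmetrically in the other block. If an endpoint is itself matched, the overlapping flows have opposite directions, which only lowers the energy. The energy is at most

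$$\frac2D+\frac2{Dk}+\frac1k\le\frac5\kappa.$$

Outer vertices of the same block are within resistance $2/D$. For fixed $k$ and $D$, all other pairs contribute $O(N)$ in total. Hence $\mathcal K^*\le7N^2/\kappa+O(N)$, and the ratio exceeds $\kappa/30$ for large $N$. □

### A.5 Proof of Lemma 13

*Proof.* Let $w$ be optimal for (1), and put $\Phi^*=\mathcal K_{\rm conv}(G,k)/n$. Let $X$ be the current Laplacian and $\Phi=\mathrm{Tr}(X^\dagger)$. Since $\Phi$ never increases, we may assume that $\Phi>\Phi^*$ at every step.

Write $\chi_e=e_u-e_v$ for $e=\{u,v\}$. Let $Y=X+\sum_ew_e\chi_e\chi_e^\top$, where the sum is over the edges still missing. Every edge already added has weight $1\ge w_e$. So $Y$ dominates the Laplacian of the fractional optimum, and $\mathrm{Tr}(Y^\dagger)\le\Phi^*$. By Cauchy–Schwarz,

$$\Phi^2\le\mathrm{Tr}(X^\dagger YX^\dagger)\,\mathrm{Tr}(Y^\dagger)\le\Big(\Phi+\sum_ew_e\|X^\dagger\chi_e\|^2\Big)\Phi^*.$$

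Since $\sum_ew_e\le k$, some missing edge has $\|X^\dagger\chi_e\|^2\ge(\Phi^2/\Phi^*-\Phi)/k$. By the Sherman–Morrison formula, adding it reduces $\Phi$ by

$$\frac{\|X^\dagger\chi_e\|^2}{1+\chi_e^\top X^\dagger\chi_e}\ge\eta\Big(\frac{\Phi^2}{\Phi^*}-\Phi\Big),\qquad\text{where }\eta=\frac1{k(1+\Gamma)}.$$

The value $\Phi'$ after the greedy step therefore satisfies

$$\frac1{\Phi'}-\frac1\Phi\ge\frac{\Phi-\Phi'}{\Phi^2}\ge\eta\Big(\frac1{\Phi^*}-\frac1\Phi\Big).$$

After $r$ steps,

$$\frac1{\Phi^*}-\frac1\Phi\le\frac{(1-\eta)^r}{\Phi^*}\le\frac1{(1+r\eta)\Phi^*}.$$

Rearranging gives $\Phi\le(1+1/(r\eta))\Phi^*$, as claimed. □
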